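# Neural field equations with random data, discontinuous firing rates, and local excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider neural field equations with random data, posed on the space of continuous functions, and we remove the requirement that the firing rate be smooth. Every nondecreasing rate of at most linear growth is admitted, including the Heaviside function, and the synaptic kernel may change sign. The initial condition is a random series containing a constant mode, whose coefficients are Gaussian or have densities of uniformly bounded variation. We assume that the kernel has a summable expansion in the modes of this series and is nonnegative on the diagonal. We also assume a spatial nondegeneracy condition, or else a scalar atomless offset in the forcing. We prove that a solution exists almost surely, is unique even among Filippov solutions, is measurable, and inherits $L^p$ bounds from the data. The noise may be analytic in space and, for kernels of finite rank, finite-dimensional. Neither condition on the kernel can be dropped. For bounded kernels and bounded nondecreasing rates, under an energy condition which smooth noise can meet in dimension two or higher, we also obtain almost sure Lipschitz stability and quasi-optimality of projection methods.

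## 1. Introduction

Much of what is known about patterns in cortical models is derived for neurons that switch on abruptly at a threshold, following Amari [2]. The theory supporting uncertainty quantification for these models requires a smooth response instead. This paper extends that theory to discontinuous responses.

**The model, and earlier work.** We study the neural field equation

$$
\partial_t u(x,t)=-u(x,t)+\int_D w(x,y)f(u(y,t))\,dy+g(x,t),\qquad u(x,0)=v(x), \tag{1.1}
$$

with synaptic kernel $w$, firing rate $f$, forcing $g$, and initial condition $v$. Avitabile, Cavallini, Dubinkina and Lord [8, Theorems 4.2 and 4.5] proved existence, uniqueness, measurability and $L^p$-regularity of $u$ when these data are random, and $f$ is linear or belongs to $BC^1(\mathbb R)$. Their Picard iteration rests on the Lipschitz constant of $f$.

For the Heaviside function $H=1_{(0,\infty)}$ both existence and uniqueness can fail. Potthast and beim Graben [21] obtained existence in a weaker setting by compactness. Krüger and Stannat [19] constructed maximal solutions by monotone iteration, and proved uniqueness under a condition on the solution itself, or with a suitable additive Wiener noise. Nielsen and Wyller [20] studied the ill-posedness of finite networks.

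One may also regard (1.1) as an ODE with a rough vector field and a random starting point. The theory of DiPerna, Lions and Ambrosio [15, 3] extends to Wiener spaces when the divergence is a function [5, 22], and to singular divergences in finite dimensions [9, 4]. It selects a unique *flow*, which is weaker than uniqueness for almost every initial condition. The latter holds for $W^{1,p}$ fields with bounded divergence when $p$ exceeds the dimension [11], but fails for some divergence-free Sobolev fields [10]. Results on regularisation by noise do give uniqueness of trajectories, by exploiting the roughness of a perturbation [13] or randomness at all scales [14]. Neither is available when the noise is smooth or has finitely many parameters.

**A motivating example.** Let $D\subset\mathbb R^2$ be a compact domain, let $f(r)=H(r-\theta)$, let $g$ be deterministic and continuous, and take the Mexican hat

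$$
w(x,y)=\alpha_1e^{-|x-y|^2/2\sigma_1^2}-\alpha_2e^{-|x-y|^2/2\sigma_2^2},\qquad \alpha_1\ge\alpha_2 . \tag{1.2}
$$

Let $v$ be the sum of a continuous profile, a Gaussian constant, and an independent Gaussian field with covariance $e^{-|x-y|^2/2l^2}$, where $l^2<2\min_i\sigma_i^2$. This noise is analytic. Our results show that (1.1) has almost surely exactly one solution, which is $C^1$ in time. Logistic rates of steepness $\beta$ approximate it with error $O(1/\beta)$, with a random constant.

**Summary of main results.** We work in $C(D)$, with $v=v_0+\sum_jY_j\psi_j$ and $\psi_0\equiv1$. We assume that $w(\cdot,y)$ has a summable expansion in the $\psi_j$, that $w(y,y)\ge0$, and that one of three nondegeneracy conditions holds (Hypotheses 3.3–3.6).

1. We prove almost sure existence and uniqueness, measurability, and $L^p$-regularity (Theorems 4.6 and 4.7). The firing rate may be any function of at most linear growth that is locally the sum of a nondecreasing and a Lipschitz function.
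2. For kernels of finite rank, finitely many random parameters suffice (Corollary 5.1). Neither hypothesis on the kernel can be dropped, and for finite networks the sign condition is necessary and sufficient (Proposition 5.2).
3. For bounded nondecreasing $f$, steep sigmoids and strongly convergent projections approximate the solution. Under the energy condition (N3) we obtain Lipschitz stability and error bounds (Theorem 6.1).

Lipschitz rates need none of our additional hypotheses, and we do not treat the phase space $L^2(D)$, which [8] also covers.

The proof borrows several ideas. The use of a one-sided bound on the divergence, and of limits of measures on paths, comes from [3, 5]. The avoidance of small sets by trajectories is in the spirit of Aizenman [1], and the criteria for occupation densities are classical [18]. The role of self-inhibition in sliding motion is well known for switching networks [16]. The new step is to pass from a density bound to uniqueness among all Filippov solutions (Propositions 4.4 and 4.5), even when a set of neurons of positive measure reaches threshold at one instant.

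**Overview.** Sections 2 and 3 contain notation and hypotheses. The main theorems are in Section 4. Section 5 treats finite-dimensional noise and counterexamples, and Section 6 treats approximations. We conclude in Section 7, and collect three auxiliary proofs in Appendix A.

## 2. Mathematical setting and notation

Let $J=[0,T]$, and let $D$ be a compact metric space with a finite Borel measure, written $dy$ or $|\cdot|$. Domains, surfaces and finite networks are thus all included. We set

$$
\mathbb X=C(D),\qquad \mathbb Y=C(J,\mathbb X),\qquad \mathbb W=C(D,L^1(D)),
$$

and write $\|\cdot\|$ for the supremum norms on $\mathbb X$ and $\mathbb Y$. These spaces are separable, so measurability and strong measurability coincide.

We denote by $\mathbb F$ the class of functions $f:\mathbb R\to\mathbb R$ with the following two properties:

- $|f(r)|\le\kappa_0+\kappa_1|r|$ for some constants $\kappa_0,\kappa_1\geq 0$;
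- on each compact interval, $f(r)+Lr$ is nondecreasing for some $L\ge0$.

The class contains $BC^1(\mathbb R)$, the identity, $H$, and $\sqrt{r^+}$. For $f\in\mathbb F$ we put $F(r)=[f(r-),f(r+)]$, which contains $f(r)$. The countable set of discontinuities of $f$ is denoted by $\Theta$.

We use the *measurable projection theorem* [12, Theorem III.23]: if $(\Omega,\mathcal F,\mathbb P)$ is complete and $S$ is Polish, then every set in $\mathcal F\otimes\mathcal B(S)$ projects to a set in $\mathcal F$.

## 3. Problem with random data

### 3.1. The equation in operator form

For $w\in\mathbb W$, $g\in\mathbb Y$, $v\in\mathbb X$ and bounded measurable $s$, let

$$
Ws=\int_Dw(\cdot,y)s(y)\,dy,\qquad (Ks)(t)=\int_0^te^{t'-t}\,Ws(t')\,dt',\qquad z(t)=e^{-t}v+\int_0^te^{t'-t}g(t')\,dt'.
$$

By the Arzelà–Ascoli theorem, $K:L^\infty(D\times J)\to\mathbb Y$ is compact. It maps weak-$*$ convergent sequences to pointwise, hence uniformly, convergent ones.

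**Definition 3.1.** A function $u\in\mathbb Y$ is a *solution* of (1.1) if $u=z+Kf(u)$. It is a *Filippov solution* (cf. [17]) if $u=z+Ks$ for some $s\in L^\infty(D\times J)$ with $s\in F(u)$ almost everywhere.

Write $\kappa_w=\|w\|_{\mathbb W}$, $\kappa_g=\|g\|$, $\kappa_v=\|v\|$, and

$$
M_0=(\kappa_v+\kappa_g+\kappa_0\kappa_w)e^{\kappa_1\kappa_wT},\qquad M_1=(2+\kappa_1\kappa_w)M_0 .
$$

**Proposition 3.2 (Properties of realisations).** *Let $f\in\mathbb F$.*

1. *Every Filippov solution satisfies*
$$
\|u\|\le M_0,\qquad \|u(t)-u(t')\|\le M_1|t-t'|. \tag{3.1}
$$
2. *If $n>M_0$, replacing $f$ by $f^{[n]}(r)=f(\max(-n,\min(r,n)))$ does not change the Filippov solutions.*
3. *Let $f$ be bounded and $u_k\to u$ in $\mathbb Y$. Let either $s_k\in F(u_k)$, or $s_k=(f*\varphi_k)(u_k)$ with probability densities $\varphi_k$ converging weakly to $\delta_0$. Then a subsequence of $Ks_k$ converges to $Ks$, for some $s\in F(u)$.*
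4. *A Filippov solution exists.*

*Proof.* See Appendix A. ∎

### 3.2. Hypotheses on the random data

Let $I=\{0,\dots,n\}$ or $I=\{0,1,2,\dots\}$. We equip $\Omega=\Omega_0\times\mathbb R^I\times\mathbb R$ with a completed product probability measure, and write $\omega=(\omega_0,Y,Z)$.

**Hypothesis 3.3 (Random data).** The fields $w$, $g_0$, $v_0$ are random variables on $\Omega_0$ with values in $\mathbb W$, $\mathbb Y$, $\mathbb X$. The rate $f(r,\omega_0)$ is jointly measurable and lies in $\mathbb F$ for each $\omega_0$, with measurable $\kappa_0,\kappa_1$. Further,

$$
g=g_0+Z,\qquad v=v_0+\sum_{j\in I}Y_j\psi_j ,
$$

where the modes $\psi_j\in\mathbb X$ are deterministic and $\psi_0\equiv1$.

The fields $w,f,g_0,v_0$ need not be independent, and may be deterministic. We write $\psi(x)=(\psi_j(x))_{j\in I}$.

**Hypothesis 3.4 (Noise).** The law of $Y$ is absolutely continuous with respect to a product $\gamma=\bigotimes_j\rho_j(r)\,dr$ of probability measures, and one of the following holds:

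- every $\rho_j$ is the standard normal density, in which case we set $(q,q')=(2,2)$;
- the total variations $\operatorname{Var}\rho_j$ are uniformly bounded, in which case we set $(q,q')=(1,\infty)$.

The series for $v$ converges in $\mathbb X$ $\gamma$-almost surely, and $\sup_x\|\psi(x)\|_{\ell^{q'}}<\infty$.

The second case covers uniformly distributed coefficients. If $I$ is finite, any joint density is allowed. We put $d_\psi(x,y)=\|\psi(x)-\psi(y)\|_{\ell^{q'}}$.

**Hypothesis 3.5 (Synaptic kernel).** For each $\omega_0$ the following hold.

1. (Range.) $w(x,y)=\sum_j\psi_j(x)a_j(y)$, with measurable $a_j$ and $\int_D\|a(y)\|_{\ell^q}\,dy<\infty$.
2. (Local excitation.) $w(y,y)=\sum_j\psi_j(y)a_j(y)\ge0$ for almost every $y$.

We always use this representative of $w$, and set $a(y)=0$ on the null set where its norm is infinite. Let $w_n$ be the partial sum over $j\le n$. Hölder's inequality and dominated convergence give

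$$
A:=\sup_x|w(x,\cdot)|\in L^1(D),\qquad e_n:=\int_D\sup_x|w-w_n|(x,y)\,dy\to0 . \tag{3.2}
$$

**Hypothesis 3.6 (Nondegeneracy).** At least one of the following holds.

- **(N1)** The law of $Z$ has no atoms.
- **(N2)** $D$ is the closure of a bounded open set $O\subset\mathbb R^d$, with Lebesgue measure, and $|D\setminus O|=0$. The spatial gradients of $v_0$, $\psi_j$ and $g_0$ exist and are continuous on $O\times J$. The series $\sum_jY_j\nabla\psi_j$ converges locally uniformly $\gamma$-almost surely. For almost every $x$, some $\nabla\psi_j(x)$ is nonzero.
- **(N3)** Each realisation of $w$ is bounded, and $\iint_{D\times D}d_\psi(x,y)^{-1}dx\,dy<\infty$.

Under (N2) or (N3) one may take $Z=0$, so that only the initial condition is random. Either of these two conditions implies

$$
\psi(x)\ne\psi(y)\quad\text{for almost every }(x,y)\in D\times D. \tag{3.3}
$$

For (N2), this is because $\nabla\psi_j$ vanishes almost everywhere on each level set of $\psi_j$.

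**Remark 3.7 (Gaussian fields).** Let $(\psi_j)_{j\ge1}$ be an orthonormal basis of the Cameron–Martin space $\mathcal H$ of a continuous Gaussian field. The range condition holds if $\int_D\|w(\cdot,y)\|_{\mathcal H}\,dy<\infty$, and $d_\psi$ is the standard deviation of the increments of the field. For (1.2),

$$
\|w(\cdot,y)\|_{\mathcal H}^2\le C\sum_i\int_{\mathbb R^2} e^{(l^2/2-\sigma_i^2)|k|^2}dk<\infty,\qquad d_\psi(x,y)\ge |x-y|/C,
$$

and $w(y,y)=\alpha_1-\alpha_2\ge0$. The motivating example therefore satisfies our hypotheses, with (N3).

**Lemma 3.8 (Measurability).** *Let $\mathcal A\in\mathcal F\otimes\mathcal B(\mathbb Y\times\mathbb Y\times J)$. The set of $\omega$ for which there are Filippov solutions $u,\tilde u$ and a time $t$ with $(\omega,u,\tilde u,t)\in\mathcal A$ belongs to $\mathcal F$. This holds for measurable data on any complete probability space.*

*Proof.* See Appendix A. ∎

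## 4. Well-posedness and regularity of the solution

Local excitation bounds the rate at which the dynamics contracts volume, however steep $f$ may be. We use this to construct Filippov solutions whose law at each time is dominated by that of an explicit field. We then describe how these solutions cross thresholds, and show that no other solution can branch off them.

### 4.1. A bound on the law of the solution

Up to and including Proposition 4.5, we fix $\omega_0$ and $Z=c$, and let $Y$ have law $\gamma$. By appending zero modes we may take $I$ infinite. We also assume that

$$
\operatorname{Var}f<\infty,\qquad f(r)+Lr\ \text{ is nondecreasing on }\mathbb R,\qquad f(r)=\tfrac12\big(f(r-)+f(r+)\big). \tag{4.1}
$$

Let $\mu$ be the total variation measure of the distributional derivative of $f$. Then

$$
|s-\tilde s|\le\mu([r,\tilde r])\qquad\text{for } r\le\tilde r,\ s\in F(r),\ \tilde s\in F(\tilde r). \tag{4.2}
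$$

Let $f_k$ be the convolution of $f$ with an even mollifier supported in $[-1/k,1/k]$. Then $f_k\to f$ pointwise, $f_k'\ge-L$, and $\|f_k'\|_{L^1}\le\mu(\mathbb R)$.

We introduce a finite measure on $D\times\mathbb R$ and a family of functionals on $\mathbb X$,

$$
m(dy,d\theta)=A(y)\,dy\,\mu(d\theta),\qquad \ell_\varepsilon(\phi)=\varepsilon^{-1}m\{(y,\theta):|\phi(y)-\theta|\le\varepsilon\}.
$$

Finally, let $B=e^T\|f\|_\infty$, and let $\mathcal K$ be the set of sequences $h_j=\int_Da_j\beta\,dy$ with $\|\beta\|_{L^\infty}\le B$. These sequences satisfy $|h_j|\le b_j:=B\|a_j\|_{L^1}$.

**Lemma 4.1 (Shifts of the noise).** *For each $\alpha\in(0,1)$ there are $N$, $R>0$ and a Borel set $G$ with $\gamma(G)>1-\alpha$, all independent of $c$, with the following property. On $G$ we have $\|v\|\le R$, $|Y_j|+b_j\le R$ for $j\le N$, and*

$$
\prod_{j=N+1}^n\rho_j(Y_j)\le2\prod_{j=N+1}^n\rho_j(Y_j+h_j)\qquad\text{for all }n>N,\ h\in\mathcal K. \tag{4.3}
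$$

*Proof.* See Appendix A. ∎

Fix $\alpha$. Let $\eta_j$ be independent random variables, uniform on $[-R,R]$ for $j\le N$ and with density $\rho_j$ for $j>N$. Put $\eta'=(\eta_j)_{j\ge1}$ and define the *reference field*

$$
U(t)=z_c(t)+e^{-t}\sum_j\eta_j\psi_j,\qquad z_c(t)=e^{-t}v_0+\int_0^te^{t'-t}g_0(t')\,dt'+c(1-e^{-t}).
$$

Constants $C$ may depend on $\alpha$ and on the fixed data, but not on $t,y,y',k,\varepsilon$ or $\lambda$.

**Lemma 4.2 (Properties of the reference field).**

1. *Given $\eta'$, the variable $U(y,t)$ has a density bounded by $C$.*
2. *If $\psi(y)\neq\psi(y')$, then $U(y,t)-U(y',t)$ is a function of $\eta'$ with a density bounded by $C/d_\psi(y,y')$.*
3. *Under (N2) or (N3), $\sup_\varepsilon\int_J\mathbb E\big(\ell_\varepsilon(U(t))-\kappa\big)^+dt\to0$ as $\kappa\to\infty$.*
4. *Under (N3), $\mathbb E\sup_\varepsilon\ell_\varepsilon(U(t))\le C$.*

*Proof.* Write $U(t)=\zeta+U'$, where $\zeta=e^{-t}\eta_0$ has a bounded density and $U'$ is a function of $\eta'$. This gives statement 1.

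The density of a sum of independent variables is bounded by the supremum of the density of any summand. If $q=1$, the densities of the $\eta_j$ are uniformly bounded, and some $j\ge1$ has $|\psi_j(y)-\psi_j(y')|\ge d_\psi/2$. If $q=2$, either $|\psi_j(y)-\psi_j(y')|\ge d_\psi/\sqrt{N+1}$ for some $1\le j\le N$, or the Gaussian variable $\sum_{j>N}\eta_j(\psi_j(y)-\psi_j(y'))$ has at least this standard deviation. Statement 2 follows.

Fix $t$. We claim that, under (N2) or (N3), the image of $A\,dy$ under $U'$ almost surely has a density $p_0$. Under (N2), conditioning on all but one of the $\eta_j$ shows that $\mathbb P(\nabla U'(y)=0)=0$ for almost every $y$. Hence $U'$ is almost surely a $C^1$ submersion outside a null set, and preimages of null sets are null.

Under (N3), let $p_\varepsilon(r)=(2\varepsilon)^{-1}\int_D A(y)1_{\{|U'(y)-r|\le\varepsilon\}}dy$. By statement 2,

$$
\mathbb E\|p_\varepsilon\|_{L^2}^2\le\frac{\|A\|_\infty^2}{2\varepsilon}\iint\mathbb P\big(|U'(y)-U'(y')|\le2\varepsilon\big)\,dy\,dy'\le C .
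$$

Fatou's lemma and weak compactness in $L^2$ give a density $p_0$ with $\mathbb E\|p_0\|_{L^2}^2\le C$.

In both cases, set $\bar p(r)=\int p_0(\theta-r)\,\mu(d\theta)$. Then

$$
\ell_\varepsilon(U(t))=\frac1\varepsilon\int_{\zeta-\varepsilon}^{\zeta+\varepsilon}\bar p(r)\,dr,\qquad\|\bar p\|_{L^1}=m(D\times\mathbb R).
$$

By Jensen's inequality, the conditional expectation of $(\ell_\varepsilon(U(t))-\kappa)^+$ given $\eta'$ is at most $C\int(2\bar p-\kappa)^+dr$. This bound does not depend on $\varepsilon$, is uniformly bounded, and tends to zero as $\kappa\to\infty$. Dominated convergence gives statement 3.

Under (N3) we have $\|\bar p\|_{L^2}\le\mu(\mathbb R)\|p_0\|_{L^2}$. The Hardy–Littlewood maximal inequality in the variable $\zeta$ gives $\mathbb E\sup_\varepsilon\ell_\varepsilon(U(t))^2\le C$, and hence statement 4. ∎

**Proposition 4.3 (Density bound).** *There is a finite Borel measure $Q$ on $\mathbb Y$ such that:*

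1. *$Q(u(0)\in\cdot)=\gamma(G\cap\{v\in\cdot\})$;*
2. *$Q$-almost every $u$ is a Filippov solution with initial condition $u(0)$;*
3. *$Q(u(t)\in\cdot)\le C\,\mathbb P(U(t)\in\cdot)$ for every $t\in J$.*

*Proof.* *Step 1: smooth rate and truncated kernel.* For $n>N$, let $u_{k,n}$ solve (1.1) with rate $f_k$ and kernel $w_n$. Then

$$
u_{k,n}(t)=z_c(t)+e^{-t}\Big(\sum_{j\le n}\xi_j(t)\psi_j+\sum_{j>n}Y_j\psi_j\Big),\qquad \xi_j'=e^t\int_Da_jf_k(u_{k,n})\,dy,\qquad\xi_j(0)=Y_j .
$$

Freeze $(Y_j)_{j>n}$. The vector field for $\xi$ is $C^1$, bounded and globally Lipschitz, so $\Psi_t:\xi(0)\mapsto\xi(t)$ is a diffeomorphism of $\mathbb R^{n+1}$. By local excitation and (3.2), the divergence of this field satisfies

$$
\int_Dw_n(y,y)f_k'(u_{k,n}(y,t))\,dy\ \ge\ -L\|A\|_{L^1}-\|f_k'\|_\infty e_n=:-L_{k,n}.
$$

Liouville's formula gives $\det D\Psi_t\ge e^{-TL_{k,n}}$.

The vector $\xi(t)-\xi(0)$ consists of the first $n+1$ entries of an element of $\mathcal K$. Let $\hat\rho$ be the joint density of $(\eta_j)_{j\le n}$. By Lemma 4.1, on $G$ we have

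$$
\prod_{j\le n}\rho_j(Y_j)\le C_0\,\hat\rho(\xi(t)),\qquad C_0=2\prod_{j\le N}2R\|\rho_j\|_\infty .
$$

We change variables by $\Psi_t$ and then integrate over $(Y_j)_{j>n}$. For every bounded continuous $\Phi\ge0$ on $\mathbb X$ this gives

$$
\int_G\Phi(u_{k,n}(t))\,d\gamma\le C_0e^{TL_{k,n}}\,\mathbb E\,\Phi(U(t)).
$$

*Step 2: the limit $n\to\infty$.* By Grönwall's inequality and (3.2), $u_{k,n}$ converges to the solution $u_k$ with rate $f_k$ and kernel $w$. Therefore

$$
\int_G\Phi(u_k(t))\,d\gamma\le C_0e^{TL\|A\|_{L^1}}\,\mathbb E\,\Phi(U(t)), \tag{4.4}
$$

with a constant independent of $k$.

*Step 3: the limit $k\to\infty$.* Let $Q_k=\gamma(G\cap\{u_k\in\cdot\})$. The functions $u_k-z=Kf_k(u_k)$ lie in a fixed compact set, and the law of $z$ is tight. By Prokhorov's theorem a subsequence of $Q_k$ has a weak limit $Q$. Statement 1 is immediate, and (4.4) gives statement 3.

Every open ball centred in the support of $Q$ has positive $Q_k$-measure for large $k$ in the subsequence. Each point of the support is thus a uniform limit of solutions with rates $f_k$, $k\to\infty$. Proposition 3.2.3 gives statement 2. ∎

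### 4.2. Threshold crossings

For $u\in\mathbb Y$, $t\in J$ and $\varepsilon,\lambda>0$ we define

$$
\dot u(t)=-u(t)+Wf(u(t))+g(t),\qquad E_t=\{y:u(y,t)\in\Theta\},
$$

$$
\ell_{\varepsilon,\lambda}(t)=\varepsilon^{-1}m\{(y,\theta):|u(y,t)-\theta|\le\varepsilon,\ |\dot u(y,t)|\le\lambda\},\qquad S_{\varepsilon,\lambda}=\int_J\big(\ell_{\varepsilon,\lambda}(t)-\lambda^{-1}\big)^+dt .
$$

The quantity $S_{\varepsilon,\lambda}$ measures the concentration of slowly moving neurons near a threshold.

**Proposition 4.4.** *For all $c$ outside a countable set, and for every $c$ under (N2) or (N3), $Q$-almost every $u$ has the following properties.*

- **(P1)** *$|E_t|=0$ for $t=0$ and for almost every $t$.*
- **(P2)** *$\dot u:J\to\mathbb X$ has one-sided limits everywhere.*
- **(P3)** *For every $t$ with $|E_t|>0$, both $\psi(y)$ and $\dot u(y,t-)$ are constant for almost every $y\in E_t$, and the latter constant is nonzero.*
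- **(P4)** *$\liminf_{\lambda\to0}\liminf_{\varepsilon\to0}S_{\varepsilon,\lambda}=0$.*

*Proof.* By Proposition 4.3 and Lemma 4.2, each $u(y,t)$ has a density bounded by $C$ under $Q$. Since $\|u(0)\|\le R$, the bounds (3.1) hold $Q$-almost everywhere with a fixed $M_1$.

*Proof of (P1).* This follows from Fubini's theorem, since $\Theta$ is countable. In particular $u$ is a solution, and $u(y,\cdot)$ is a primitive of $\dot u(y,\cdot)$ for every $y$.

*Proof of (P2).* The variation of $t\mapsto Wf_k(u(t))\in\mathbb X$ is at most

$$
M_1\int_J\int_DA(y)\,|f_k'(u(y,t))|\,dy\,dt .
$$

The $Q$-integral of this quantity is bounded uniformly in $k$, because $\|f_k'\|_{L^1}\le\mu(\mathbb R)$. Also $Wf_k(u(t))\to Wf(u(t))$ in $\mathbb X$ for every $t$. By Fatou's lemma and the lower semicontinuity of the variation, $t\mapsto Wf(u(t))$ has bounded variation for $Q$-almost every $u$. Since $u$ and $g$ are continuous, (P2) follows. Note that $\dot u(y,t-)$ is then the left derivative of $u(y,\cdot)$.

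*Proof of (P3).* Call a pair $(y,y')$ *good* for $u$ if, whenever $t\in(0,T]$ and $y,y'\in E_t$, we have

$$
\psi(y)=\psi(y')\qquad\text{and}\qquad\dot u(y,t-)=\dot u(y',t-)\ne0 .
$$

We show that each fixed pair is good for $Q$-almost every $u$. As $\Theta$ is countable, we may fix $\theta,\theta'\in\Theta$ and consider the times at which $u(y,t)=\theta$ and $u(y',t)=\theta'$.

(a) Suppose that $u(y,\cdot)$ reaches $\theta$ with zero left derivative at a positive time. Then $\varepsilon^{-1}|\{t:|u(y,t)-\theta|\le\varepsilon\}|\to\infty$ as $\varepsilon\to0$. The $Q$-integral of this quantity is bounded, so by Fatou's lemma the event is null.

(b) Let $\psi(y)\ne\psi(y')$. By Lemma 4.2, the time spent in $\{|u(y,t)-\theta|\le\varepsilon,\ |u(y',t)-\theta'|\le\varepsilon\}$ has $Q$-integral $O(\varepsilon^2)$. If both levels are reached simultaneously, this time is at least $\varepsilon/M_1$ for small $\varepsilon$. By Markov's inequality, that event is null.

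(c) Let $\psi(y)=\psi(y')$. Then $w(y,\cdot)=w(y',\cdot)$, and $u(0)-v_0$ takes equal values at $y$ and $y'$. Hence

$$
u(y,t)-u(y',t)=z_c(y,t)-z_c(y',t),
$$

which is a deterministic $C^1$ function of $t$. The times at which it equals $\theta-\theta'$ with nonzero derivative are isolated, so they form a deterministic countable set. For $Q$-almost every $u$ we have $u(y,t)\ne\theta$ on this set. The two left derivatives therefore agree whenever both levels are reached together.

The set of triples $(u,y,y')$ for which the pair is not good is the projection of a Borel set. It is thus measurable for the completed product measure. By Fubini's theorem, for $Q$-almost every $u$, almost every pair is good. For such $u$, and any $t$ with $|E_t|>0$, there is $y_0\in E_t$ such that $(y_0,y)$ is good for almost every $y$. Since $t>0$ by (P1), this proves (P3).

*Proof of (P4).* By Fatou's lemma it suffices to show that

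$$
\lim_{\lambda\to0}\limsup_{\varepsilon\to0}\int S_{\varepsilon,\lambda}\,dQ=0 . \tag{4.5}
$$

Under (N2) or (N3) this follows from $\ell_{\varepsilon,\lambda}(t)\le\ell_\varepsilon(u(t))$, Proposition 4.3 and Lemma 4.2.3.

In general, given $(y,t,\eta')$, let $\Delta=U(\cdot,t)-U(y,t)$. This function depends neither on $\eta_0$ nor on $c$, and the same is true of

$$
\chi(r)=-r+\big(Wf(r+\Delta)\big)(y)+g_0(y,t).
$$

By dominated convergence $\chi$ has one-sided limits everywhere. If $u(t)=U(t)$ and $U(y,t)=r$, then $\dot u(y,t)=\chi(r)+c$. Since $\dot u(t)$ is a Borel function of $u(t)$, Proposition 4.3 and Lemma 4.2.1 give

$$
\int S_{\varepsilon,\lambda}\,dQ\le C\int_J\int\mathbb E\Big[\frac1\varepsilon\int_{\theta-\varepsilon}^{\theta+\varepsilon}1_{\{|\chi(r)+c|\le\lambda\}}\,dr\Big]\,m(dy,d\theta)\,dt .
$$

Define a finite measure on $\mathbb R$, independent of $c$, by

$$
\pi(V)=\int_J\int\mathbb E\big[1_V(\chi(\theta-))+1_V(\chi(\theta+))\big]\,m(dy,d\theta)\,dt .
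$$

The reverse Fatou lemma yields $\limsup_\varepsilon\int S_{\varepsilon,\lambda}\,dQ\le C\pi([-c-\lambda,-c+\lambda])$. Hence (4.5) holds unless $-c$ is one of the countably many atoms of $\pi$. ∎

### 4.3. Existence and uniqueness

The next result is deterministic, and imposes no condition on the competing solution.

**Proposition 4.5.** *A Filippov solution $u$ satisfying (P1)–(P4) is the only Filippov solution with initial condition $u(0)$.*

*Proof.* Suppose that $\tilde u$ is a different one. Let $t_*<T$ be the largest time such that $u=\tilde u$ on $[0,t_*]$. Put $u_*=u(t_*)$, $E=E_{t_*}$, and

$$
\Sigma(\tau)=m\{(y,\theta):0<|u_*(y)-\theta|\le M_1\tau\}.
$$

Since $m$ is finite, $\Sigma(\tau)\to0$ as $\tau\to0$.

*Step 1: neurons at threshold leave it on the same side.* We claim that, for small $\tau$ and almost every $x\in E$, the values $u(x,t)$ and $\tilde u(x,t)$ lie strictly on the same side of $u_*(x)$ for all $t\in(t_*,t_*+\tau]$.

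We may assume $|E|>0$. By (P3) there is $E'\subset E$ of full measure on which $\psi$ is constant, $\dot u(\cdot,t_*-)=\nu\ne0$, and $w(y,y)\ge0$. The range condition then gives

$$
w(x,y)=w(y,y)\ge0\qquad\text{for }x,y\in E'. \tag{4.6}
$$

Suppose that $\nu>0$. For $y\in E'$, the value $u(y,t)$ approaches $u_*(y)$ from below as $t\uparrow t_*$. For $y\notin E$, the rate $f$ is continuous at $u_*(y)$. Writing $s_*(y)=f(u_*(y)-)$, we obtain

$$
\nu=-u_*(x)+Ws_*(x)+g(x,t_*),\qquad x\in E'.
$$

Let $\hat u=z+K\hat s$ be either of the two solutions, and let $t\in(t_*,t_*+\tau]$. Then $|\hat u(y,t)-u_*(y)|\le M_1\tau$. All jumps of $f$ are upward, so almost everywhere

$$
\hat s(y,t)-s_*(y)\ge-\mu\{\theta:0<|u_*(y)-\theta|\le M_1\tau\}.
$$

For $y\notin E$, the measure on the right also bounds $|\hat s(y,t)-s_*(y)|$, by (4.2). We use (4.6) on $E'$ and $|w(x,y)|\le A(y)$ elsewhere. For $x\in E'$ and almost every such $t$ this gives

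$$
\partial_t\hat u(x,t)\ge\nu-M_1\tau-\|g(t)-g(t_*)\|-\Sigma(\tau).
$$

The right-hand side is positive for small $\tau$, uniformly in $x$, and the claim follows. If $\nu<0$, take $s_*=f(u_*+)$ and reverse the inequalities.

*Step 2: choice of parameters.* By (P4), fix $\lambda>0$ with $\liminf_{\varepsilon\to0}S_{\varepsilon,\lambda}<1/2$. By (P2), we can then fix $\tau\in(0,T-t_*]$ so small that Step 1 applies and

$$
\tau+6\Sigma(\tau)\le\lambda/2,\qquad\|\dot u(t)-\dot u(t_*+)\|\le\lambda/3\quad\text{for }t\in(t_*,t_*+\tau].
$$

Call $y$ *slow* if $|\dot u(y,t_*+)|\le2\lambda/3$, and *fast* otherwise. A slow $y$ has $|\dot u(y,t)|\le\lambda$ on this interval. For a fast $y$, the function $u(y,\cdot)$ is monotone there with speed at least $\lambda/3$. It therefore spends time at most $6\varepsilon/\lambda$ within $\varepsilon$ of any given level.

*Step 3: the contradiction.* Let $\delta(t)=\max_{t'\le t}\|u(t')-\tilde u(t')\|$. Fix $t\in(t_*,t_*+\tau]$ and set $\varepsilon=\delta(t)>0$. By (4.2),

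$$
\varepsilon\le\int_{t_*}^tm\{(y,\theta):\theta\text{ lies in the closed interval between }u(y,t')\text{ and }\tilde u(y,t')\}\,dt'.
$$

Every pair counted here satisfies $|u(y,t')-\theta|\le\varepsilon$ and $|u_*(y)-\theta|\le M_1\tau$. Pairs with $\theta=u_*(y)$ contribute nothing. Indeed, those with $y\notin E$ form an $m$-null set, and Step 1 excludes almost every $y\in E$.

Splitting into slow and fast $y$ and dividing by $\varepsilon$, we find

$$
1\le\int_{t_*}^{t_*+\tau}\ell_{\varepsilon,\lambda}(t')\,dt'+\frac{6\Sigma(\tau)}\lambda\le S_{\varepsilon,\lambda}+\frac{\tau+6\Sigma(\tau)}\lambda\le S_{\varepsilon,\lambda}+\frac12 .
$$

The function $\delta$ is continuous, vanishes at $t_*$, and is positive afterwards. Hence $\varepsilon$ takes every sufficiently small positive value as $t$ varies. This contradicts the choice of $\lambda$. ∎

**Theorem 4.6 (Solution of the problem with random data).** *Assume Hypotheses 3.3–3.6.*

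1. *Almost surely, (1.1) has exactly one Filippov solution $u$, and $u(x,t)\notin\Theta$ for almost every $(x,t)$. In particular, $u$ is the unique solution of (1.1).*
2. *The solution is a strongly measurable $\mathbb Y$-valued random variable and satisfies (3.1).*
3. *Suppose that $f$ is continuous or that (3.3) holds, as it does under (N2) or (N3). Then $u$ is a strongly measurable $C^1(J,\mathbb X)$-valued random variable, and almost surely (1.1) holds at every $(x,t)$.*

*Proof.* *Step 1: fixed $\omega_0$ and $c$, under (4.1).* Apply Propositions 4.3–4.5 with $\alpha=1/i$, $i\ge2$, and let $c$ avoid the resulting exceptional sets. Their union is countable, and it is empty under (N2) or (N3).

Let $\mathcal N\subset\mathbb X$ be the set of initial conditions for which statement 1 fails. By Proposition 3.2.4 and Lemma 3.8, it is measurable for the completion of every finite Borel measure. By Propositions 4.3–4.5,

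$$
\gamma(G\cap\{v\in\mathcal N\})=Q(u(0)\in\mathcal N)=0 .
$$

Letting $\alpha\to0$ gives $\gamma(v\in\mathcal N)=0$. If (3.3) holds, then (P3) forces $|E_t|=0$ for all $t$, and this property transfers from $Q$ to $\gamma$ in the same way.

*Step 2: general $f\in\mathbb F$.* Each truncation $f^{[n]}$ satisfies (4.1) once its values at the jumps are changed. This change affects neither its Filippov solutions nor its set of jumps. We apply Step 1 for every $n$ and use Proposition 3.2.2. The conclusions of Step 1 thus hold for $f$, for $\gamma$-almost every $Y$, provided $c$ avoids a countable set depending on $\omega_0$. This set is empty under (N2) or (N3), and $Z$ avoids it almost surely under (N1).

*Step 3: measurability.* By Lemma 3.8, the set of $\omega$ on which these conclusions fail is measurable. It is null by Step 2, Fubini's theorem, and the absolute continuity of the law of $Y$. The same lemma shows that $\{u\in V\}\in\mathcal F$ for every Borel set $V\subset\mathbb Y$. Together with Proposition 3.2.1, this proves statements 1 and 2.

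*Step 4: regularity in time.* In the setting of statement 3, almost surely $|E_t|=0$ for every $t$. By dominated convergence $t\mapsto Wf(u(t))$ is continuous, so $u\in C^1(J,\mathbb X)$ and (1.1) holds everywhere. Each $u'(t)$ is a limit of measurable difference quotients. The distance from $u$ to any fixed element of the separable space $C^1(J,\mathbb X)$ is therefore measurable, which gives strong measurability. ∎

### 4.4. $L^p$-regularity

**Theorem 4.7.** *Assume Hypotheses 3.3–3.6, and let $1\le p<\infty$. Suppose that $\kappa_1\kappa_w\in L^\infty(\Omega)$ and $\kappa_v,\kappa_g,\kappa_0\kappa_w\in L^p(\Omega)$. Then $u\in L^p(\Omega,\mathbb Y)$, and its Lipschitz constant in time lies in $L^p(\Omega)$. In the setting of Theorem 4.6.3, $u\in L^p(\Omega,C^1(J,\mathbb X))$.*

*Proof.* The assumptions give $M_0,M_1\in L^p(\Omega)$. Apply Theorem 4.6 and (3.1). ∎

These moment conditions include both cases of [8, Theorem 4.5]. The linear case has $\kappa_0=0$ and $\kappa_1=1$. The bounded case has $\kappa_1=0$, and the independence assumed there gives $\kappa_0\kappa_w\in L^p$.

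## 5. Finite-dimensional noise

**Corollary 5.1 (Kernels of finite rank).** *Fix $f\in\mathbb F$, $g_0\in\mathbb Y$ and $v_0\in\mathbb X$. Let $w(x,y)=\sum_{j=0}^n\psi_j(x)a_j(y)$, with $\psi_j\in\mathbb X$, $\psi_0\equiv1$, $a_j\in L^1(D)$, and $w(y,y)\ge0$ almost everywhere. For every $c$ outside a countable set, and then for Lebesgue-almost every $Y\in\mathbb R^{n+1}$, problem (1.1) with $g=g_0+c$ and $v=v_0+\sum_jY_j\psi_j$ has a unique Filippov solution, which is a solution. Under (N2) or (N3) no value of $c$ is excluded.*

*Proof.* This is Step 2 in the proof of Theorem 4.6, with Gaussian $\gamma$. ∎

For example, take the ring model $w=w_0+w_1\cos(x-y)$ on $[0,2\pi]$, with $w_0+w_1\ge0$ and $C^1$ data $g_0,v_0$. Condition (N2) holds for the modes $1,\cos x,\sin x$, so three random numbers in the initial condition suffice.

A second example is a finite network, that is, a finite set $D$ with counting measure. Any basis containing the constant vector satisfies the range condition. Theorem 4.6 therefore applies whenever the matrix $w$ has nonnegative diagonal, $v$ has a density, and $Z$ is independent and atomless.

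Some initial conditions must be excluded. A single neuron with $f=H$, $w=1$, $g=-1/2$ and $v=0$ has the two solutions $\pm\frac12(1-e^{-t})$. We now show that both parts of Hypothesis 3.5 are also needed.

**Proposition 5.2 (Necessity of the kernel hypotheses).** *Let $f=H$ and let $D$ be a finite network.*

1. *For every matrix $w$ with a negative diagonal entry, there are data satisfying all hypotheses except local excitation, for which (1.1) almost surely has no solution.*
2. *There are data satisfying all hypotheses except the range condition, for which (1.1) almost surely has two solutions.*

*Proof.* *Statement 1.* Let $w(i,i)=-a<0$ and $0<\varepsilon<aT/4$. Take $v$ uniform on $[-\varepsilon,0]^D$ and $Z$ uniform on $[-a/4,a/4]$. Set $g_0(i)=a/2$, and $g_0(j)=-\kappa_w-a$ for $j\ne i$.

For any solution and $j\ne i$ we have $u_j'\le-u_j$, so $u_j\le0$. Hence $u_i'=-u_i-aH(u_i)+c$, with $c=a/2+Z\in[a/4,3a/4]$. Thus $|u_i|'\le-a/4$ almost everywhere on $\{u_i\ne0\}$, and $u_i$ vanishes on $[4\varepsilon/a,T]$. There the equation reads $0=c$, a contradiction.

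*Statement 2.* Let $D=\{1,2\}$, with $w(1,2)=w(2,1)=-1$ and zero diagonal. Use the single mode $\psi_0$, with $v_0=0$ and $Y_0$ uniform on $[-T/8,0]$. Let $g=Z$ be uniform on $[1/4,3/4]$. Both components reach $0$ at a time $t_0\le T/2$. From then on,

$$
(1-e^{t_0-t})\,(Z,Z-1)\qquad\text{and}\qquad(1-e^{t_0-t})\,(Z-1,Z)
$$

both solve (1.1). ∎

## 6. Spatially-projected problem and steep sigmoids

Let $P_n$ be bounded projectors on $\mathbb X$. As in [7, 8] we consider the projected problem, here in the Filippov form

$$
u_n=P_n(z+Ks_n),\qquad s_n\in F(u_n). \tag{6.1}
$$

For bounded $f\in\mathbb F$ it has a solution, by the proof of Proposition 3.2.4. We do not require this solution to be unique.

Let $\varphi$ be a bounded probability density with $m_\varphi=\int|r|\varphi(r)\,dr<\infty$, and put $\varphi_\beta(r)=\beta\varphi(\beta r)$. For bounded nondecreasing $f$ the rate $f*\varphi_\beta$ is Lipschitz, and we denote the corresponding solution by $u^\beta$. The logistic rate $(1+e^{-\beta r})^{-1}$ has this form, with $f=H$ and $m_\varphi=2\ln2$.

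**Theorem 6.1 (Stability and approximation).** *Assume Hypotheses 3.3–3.6, and let each realisation of $f$ be bounded and nondecreasing.*

1. *Almost surely, $u^\beta\to u$ in $\mathbb Y$ as $\beta\to\infty$. If $P_n\phi\to\phi$ for all $\phi\in\mathbb X$, then almost surely every sequence of solutions of (6.1) converges to $u$.*
2. *Under (N3) there is an almost surely finite random variable $\Lambda$ such that, almost surely,*

$$
\begin{aligned}
\|\tilde u-u\|&\le e^\Lambda\big(\|\tilde v-v\|+\|\tilde g-g\|+\|f\|_\infty\|\tilde w-w\|_{\mathbb W}\big),\\
\|u^\beta-u\|&\le(e^\Lambda-1)\,m_\varphi/\beta,\\
\|u_n-u\|&\le e^{\|P_n\|\Lambda}\,\|u-P_nu\| .
\end{aligned}
$$

*These bounds hold simultaneously for all $\beta>0$, all solutions of (6.1), and all Filippov solutions $\tilde u$ with rate $f$ and arbitrary data $(\tilde w,\tilde g,\tilde v)\in\mathbb W\times\mathbb Y\times\mathbb X$.*

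*Proof.* *Statement 1.* The operator $K$ is compact, and $P_n$ converges to the identity uniformly on compact sets. Both families are therefore relatively compact in $\mathbb Y$. By Proposition 3.2.3 every limit point is a Filippov solution, and so equals $u$.

*Statement 2.* Set $\ell(t)=\sup_\varepsilon\ell_\varepsilon(u(t))$ and $\Lambda=\int_J\ell(t)\,dt$. The suprema defining $\ell$ and $A$ may be taken over countable dense sets, so $\Lambda$ is measurable. The rate $f$ satisfies (4.1), up to its values at the jumps. For fixed $\omega_0$ and $c$, Proposition 4.3 and Lemma 4.2.4 give $\int\Lambda\,dQ<\infty$. Arguing as in Steps 1 and 3 of Theorem 4.6, we find that $\Lambda<\infty$ almost surely.

By (4.2), whenever $\ell(t)<\infty$,

$$
\|Ws-Wf(u(t))\|\le\ell(t)\,\|\phi-u(t)\|\qquad\text{for all }\phi\in\mathbb X,\ s\in F(\phi). \tag{6.2}
$$

For $\phi=u(t)$ this follows by letting $\varepsilon\to0$. Let $\delta_0$ be the bracket in the first bound of the statement. Subtracting the equations and using (6.2), we obtain

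$$
\begin{aligned}
\|(\tilde u-u)(t)\|&\le\delta_0+\int_0^t\ell(t')\,\|(\tilde u-u)(t')\|\,dt',\\
\|(u^\beta-u)(t)\|&\le\int_0^t\ell(t')\,\big(\|(u^\beta-u)(t')\|+m_\varphi/\beta\big)\,dt',\\
\|(u_n-u)(t)\|&\le\|u-P_nu\|+\|P_n\|\int_0^t\ell(t')\,\|(u_n-u)(t')\|\,dt'.
\end{aligned}
$$

In the second line we applied (6.2) to $\phi=u^\beta(t')-r$ and averaged against $\varphi_\beta(r)\,dr$. Grönwall's inequality gives the three bounds. ∎

Under (N3), and for uniformly bounded projectors, a discontinuous rate therefore costs no order of accuracy in space. The error is almost surely bounded by a multiple of the projection error, as it is for smooth rates [7]. Parameter discretisations for smooth rates are studied in [6].

## 7. Conclusions

Under local excitation, the range condition, and Hypothesis 3.6, randomness in the data can replace smoothness of the firing rate. The noise need not be rough, and for kernels of finite rank it need not be infinite-dimensional.

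Three questions remain open. We do not know whether Hypothesis 3.6 is needed in Theorem 4.6.1, where it is used only to obtain (P4). We have not proved moment bounds for $e^\Lambda$, which would turn the almost sure rates of Theorem 6.1 into rates in $L^p$. Finally, the extension to data in $L^2(D)$ is not covered, because Proposition 4.5 uses the continuity of the forcing in the supremum norm.

## Appendix A. Additional proofs

*Proof of Proposition 3.2.* A Filippov solution has $|s|\le\kappa_0+\kappa_1|u|$, so

$$
\|u(t)\|\le\kappa_v+\kappa_g+\kappa_0\kappa_w+\kappa_1\kappa_w\int_0^t\|u(t')\|\,dt'.
$$

Grönwall's inequality gives the first bound in (3.1), and $\partial_tu=-u+Ws+g$ gives the second. The truncation $f^{[n]}$ obeys the same growth bound as $f$, and agrees with $f$ on a neighbourhood of $[-M_0,M_0]$. This proves statement 2.

In statement 3, both cases give $f(u-)\le\liminf s_k\le\limsup s_k\le f(u+)$ almost everywhere. A subsequence of $s_k$ has a weak-$*$ limit $s$, and $Ks_k\to Ks$ along it. Fatou's lemma on arbitrary measurable sets shows that $s\in F(u)$.

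For statement 4 we may take $f$ bounded, by statement 2. With mollified rates the problem has a solution by the Picard–Lindelöf theorem. These solutions are relatively compact because $K$ is compact, and statement 3 applies to any limit point. ∎

*Proof of Lemma 3.8.* The set $S_k=\{s\in L^1(D\times J):|s|\le k\}$ is Polish. Convergence in $S_k$ implies weak-$*$ convergence, so $(w,s)\mapsto Ks$ is continuous from $\mathbb W\times S_k$ to $\mathbb Y$.

The functions $f(r\pm,\omega)$ are jointly measurable, being pointwise limits of measurable functions. Hence $\iint\operatorname{dist}(s,F(u))\,dy\,dt$ is measurable in $(\omega,u)$ and continuous in $s$, and so it is jointly measurable.

The conditions $u=z+Ks$, $s\in F(u)$, their analogues for $(\tilde u,\tilde s)$, and $(\omega,u,\tilde u,t)\in\mathcal A$ thus define a measurable subset of $\Omega\times\mathbb Y^2\times S_k^2\times J$. Project it to $\Omega$ and take the union over $k$. ∎

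*Proof of Lemma 4.1.* It suffices to find Borel sets on which (4.3) holds and whose probability tends to one as $N\to\infty$. One then fixes $N$ and takes $R$ large.

Let $q=2$, and set $\iota_N=B\int_D\|(a_j(y))_{j>N}\|_{\ell^2}\,dy$, so that $\iota_N\to0$. For every $h\in\mathcal K$ and $n>N$, Minkowski's inequality gives

$$
\sum_{j=N+1}^n\log\frac{\rho_j(Y_j)}{\rho_j(Y_j+h_j)}=\sum_{j=N+1}^n\Big(h_jY_j+\frac{h_j^2}2\Big)\le B\int_D\sup_{n>N}\Big|\sum_{j=N+1}^na_j(y)Y_j\Big|\,dy+\frac{\iota_N^2}2 .
$$

By Doob's $L^2$ inequality, the right-hand side has expectation at most $2\iota_N+\iota_N^2/2$. It is therefore below $\log2$ with probability tending to one.

Let $q=1$, and set

$$
X_j=1-\frac{\inf_{|r|\le b_j}\rho_j(Y_j+r)}{\rho_j(Y_j)}\in[0,1].
$$

Then

$$
\mathbb EX_j\le\int_{\mathbb R}\operatorname{Var}\big(\rho_j;[r-b_j,r+b_j]\big)\,dr\le2b_j\operatorname{Var}\rho_j ,
$$

which is summable by Hypotheses 3.4 and 3.5. The event $\{\sum_{j>N}X_j\le1/2\}$ thus has probability tending to one. On it $\prod_{j=N+1}^n(1-X_j)\ge1/2$ for all $n>N$, which implies (4.3). ∎
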